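# Conical connectedness of large three-input quantum systems with a Gaussian random drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-level Schrödinger equation with three inputs whose drift is a bounded deterministic matrix plus a matrix from the Gaussian unitary ensemble. The control Hamiltonians are any bounded deterministic matrices that are uniformly independent modulo the identity. If the deterministic part of the drift is small, we prove that, with overwhelming probability as $n\to\infty$, every pair of consecutive levels has a conical intersection at a control of size at most $n^{-1/6+\varepsilon}$. The exponent $1/6$ is optimal. Adiabatic control through conical intersections then applies to the whole spectrum. Without the smallness assumption, the intersections exist for the levels in the bulk, at controls of size at most $n^{-1/2+\varepsilon}$.

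## 1 Introduction

Consider the bilinear Schrödinger equation
$$i\frac{d\psi}{dt}=H(u(t))\psi,\qquad H(u)=H_0+u_1H_1+u_2H_2+u_3H_3, \tag{1.1}$$
where $H_0,\dots,H_3$ are Hermitian $n\times n$ matrices. A slowly varying control nearly preserves the populations of the energy levels as long as the levels stay apart. At a conical intersection of two levels their populations can be redistributed.

Boscain, Chittaro, Mason and Sigalotti [4] built a constructive control method on this fact, for real Hamiltonians with two inputs. Chittaro and Mason [7] extended it to complex Hamiltonians with three inputs. The method steers an eigenstate to any prescribed distribution of populations, provided that each level involved meets the next one conically. A spectrum with this property is called *conically connected*. The property also implies exact controllability in finite dimension [5], and it has been verified in specific models [2, 15].

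This leaves open how often the hypothesis holds. Chittaro and Mason show that intersections are generically conical and that they survive small perturbations [7, Appendix B and Theorem 4.8]; see also [12]. Neither result produces an intersection. Topological arguments force some crossing for special values of $n$ [14], but the method needs one in each of the $n-1$ gaps. For Gaussian random families, the *mean* density of degeneracies was computed by Wilkinson and Austin [18] and by Walker and Wilkinson [17]. An exact mean count in the real case is given in [6]. A large mean does not show that a given gap closes, still less that all gaps do.

The purpose of this paper is to prove that they do. We take $H_0=A+W$, where $A$ is deterministic and bounded and $W$ belongs to the Gaussian unitary ensemble (GUE). The control Hamiltonians are deterministic, bounded, and uniformly independent modulo the identity. They may commute, or they may act on a single spin of a large system. Put
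$$\ell_j=n^{-1/6}\min(j,n-j)^{-1/3}.$$
Our main result, Theorem 4.3, says the following.

> Suppose that $\|A\|$ is small. With overwhelming probability, for all $j$ at once, every ball of radius $n^{\varepsilon}\ell_j$ in a fixed neighborhood of $u=0$ contains a conical intersection between the levels $j$ and $j+1$. A given ball of radius $n^{-\varepsilon}\ell_j$ in that neighborhood contains none, with probability tending to one. For arbitrary bounded $A$, both statements hold for the levels in the bulk.

Thus, for small $A$, the whole spectrum becomes conically connected at control amplitude $n^{-1/6+o(1)}$. For arbitrary bounded $A$, GUE noise of any fixed strength closes all but an arbitrarily small fraction of the gaps. We know of no earlier result that gives an intersection in every gap of a large random system.

The difficulty is that one random matrix governs all values of $u$, while the probabilities of failure must be summed over $n-1$ gaps. We do not prove that distant controls behave independently. Instead we visit a sequence of controls, and at each of them we resample the levels near $j$ from their conditional law. This preserves the law of $W$. A convexity argument shows that each step has a fair chance of creating an approximate intersection. A quantitative form of structural stability shows that later steps do not destroy it. The final matrix therefore has an intersection with overwhelming probability, and so does $W$.

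Resampling from a conditional law is a standard device; see for instance [11]. From random matrix theory we import eigenvalue rigidity [13] and, for large $A$, eigenstate thermalization in the bulk [8]. We also need eigenvectors at distant controls to be nearly orthogonal. This was proved in the bulk in [9], and we adapt that method to reach the edges.

The paper is organized as follows. Section 2 gives the assumptions and the facts on eigenvalue spacing. Section 3 studies approximate intersections. Section 4 contains the resampling argument, the main theorem and its consequences. Section 5 discusses their scope. The a priori estimates are proved in Appendices A and B.

## 2 Notations and preliminary results

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, $\langle B\rangle=n^{-1}\operatorname{tr}B$ and $|B|^2=B^*B$. The traceless part of an operator $B$ on a two-dimensional space is $B^\circ$. The traceless Hermitian $2\times2$ matrices form a three-dimensional space $\mathfrak h$, on which the operator norm is Euclidean. For $v\in\mathbb C^3$ we set $H_v=\sum_i v_iH_i$. Open balls in $\mathbb R^3$ are denoted by $\mathbb B(u,r)$.

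An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\tau>0$ we have $|X|\le n^\tau Y$ w.o.p. Constants depend only on the parameters $K,\kappa$ below and on fixed exponents. In particular, estimates are uniform in $j$, $u$ and the deterministic matrices. The dimension $n$ is always large.

### 2.1 General setting

Fix $K\ge1$ and $\kappa>0$. Our standing assumption is the following.

**(H0)** $H_0=A+W$, where $W$ has density proportional to $\exp(-\frac n2\operatorname{tr}W^2)$ on the Hermitian matrices. The matrices $A,H_1,H_2,H_3$ are deterministic and Hermitian, their norms are at most $K$, and
$$\langle H_v^2\rangle-\langle H_v\rangle^2\ge K^{-2}|v|^2\qquad(v\in\mathbb R^3).$$

Separating real and imaginary parts gives
$$\langle|H_\zeta-\alpha|^2\rangle\ge K^{-2}|\zeta|^2\qquad(\zeta\in\mathbb C^3,\ \alpha\in\mathbb C). \tag{2.1}$$
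One example is $H_i=\sigma_i\otimes\mathrm{id}$, with $\sigma_i$ the Pauli matrices. Another is $H_i=\operatorname{diag}(V_i(k/n))$, with $1,V_1,V_2,V_3$ linearly independent in $C([0,1],\mathbb R)$. Recall that $\|W\|\le 2.1$ w.o.p.

Let $\lambda_1(u)\le\dots\le\lambda_n(u)$ be the eigenvalues of $H(u)$, with orthonormal eigenvectors $\phi_k(u)$.

**Definition 2.1.** A point $\bar u$ is a *conical intersection* between $\lambda_j$ and $\lambda_{j+1}$ if $\lambda_j(\bar u)=\lambda_{j+1}(\bar u)$ has multiplicity two and $(\lambda_{j+1}(u)-\lambda_j(u))/|u-\bar u|$ is bounded away from zero near $\bar u$. The spectrum is *conically connected* in a domain if, for every $j<n$, the domain contains such a point at which all other eigenvalues are simple.

**Lemma 1.** *Almost surely, every $u$ at which $H(u)$ has a multiple eigenvalue is a conical intersection at which all other eigenvalues are simple.*

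**Proof.** The Hermitian matrices with a multiple eigenvalue form a finite union of manifolds. Those with exactly one double eigenvalue and no other degeneracy have codimension three, and the others have codimension at least six. The map $(W,u)\mapsto H(u)$ is a submersion. By Sard's theorem, for almost every $W$ the map $u\mapsto H(u)$ is transversal to all these manifolds. It therefore misses those of higher codimension, and it meets the others at conical intersections by [7, Lemma 6]. ∎

Put $D(u)=A+H_u$, so that $H(u)=W+D(u)$. For $\operatorname{Im}z>0$, let $m_u(z)$ be the solution with positive imaginary part of
$$m_u(z)=\langle M_u(z)\rangle,\qquad M_u(z)=(D(u)-z-m_u(z))^{-1}. \tag{2.2}$$
It is the Stieltjes transform of the density of states $\rho_u$, the free convolution of the semicircle law with the spectral distribution of $D(u)$. One has $|m_u|\le1$, and the densities $\rho_u$ are uniformly Hölder continuous [3]. Let $\gamma_k(u)$ be the smallest number with $\int_{-\infty}^{\gamma_k}\rho_u=k/n$. By Weyl's inequality, the quantiles of $\rho_u$ are uniformly Lipschitz in $u$.

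We consider the indices $j\in\{1,\dots,n-1\}$ that satisfy

**(H1)** either (a) $\|A\|\le c_0$, or (b) $\rho_0(\gamma_j(0))\ge\kappa$.

Case (a) covers all indices, and case (b) covers the bulk. We work in the ball $\omega=\mathbb B(0,r_0)$. The constants $c_0=c_0(K)$ and $r_0=r_0(K,\kappa)$ are chosen small enough for Lemmas 2 and 3.

### 2.2 The spacing of the eigenvalues

Fix $j$ satisfying (H1), and write $\ell=\ell_j$. The typical spacing near the level $j$ is
$$s=n^{-1/2}\ell=n^{-2/3}\min(j,n-j)^{-1/3}.$$

We use the rigidity theorem [13, Corollary 2.6] in the following form. Let $x$ be interior to the support of $\rho_u$, and suppose that $\|M_u(z)\|\le C$ for $|\operatorname{Re}z-x|\le c$. Then
$$|\lambda_k(u)-x|\prec\eta_x,\quad\text{where}\quad k=\Big\lceil n\int_{-\infty}^x\rho_u\Big\rceil,\quad \int_{x-\eta_x}^{x+\eta_x}\rho_u=\frac1n .$$
It is stated there for diagonal $D$. This is no restriction, since the law of $W$ is unitarily invariant.

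**Lemma 2.** *For $u\in\omega$ we have*
$$\operatorname{Im}m_u(\gamma_j+i\eta)\asymp(ns)^{-1}+\sqrt\eta\qquad(0<\eta\le1), \tag{2.3}$$
$$|\lambda_k-\gamma_j|\prec s(1+|k-j|). \tag{2.4}$$
*For every $\tau>0$, w.o.p.,*
$$|\lambda_k-\lambda_j|\ge cs|k-j|^{2/3}\qquad\text{whenever }|k-j|\ge n^\tau. \tag{2.5}$$
*In case (b), $s\asymp1/n$ and the exponent $2/3$ may be replaced by $1$.*

**Proof.** In case (a), $\|D\|$ is small. By [3], $\pi\rho_u(\Psi(x))=y(x)$, where
$$\big\langle((D-x)^2+y^2)^{-1}\big\rangle=1,\qquad \Psi(x)=x+\big\langle(x-D)((D-x)^2+y^2)^{-1}\big\rangle .$$
By the implicit function theorem, $y^2$ and $\Psi$ are $C^1$-close to $1-x^2$ and $2x$. Hence $\rho_u$ is supported on an interval $[E_-,E_+]$, where $\rho_u(E)\asymp\sqrt{(E-E_-)(E_+-E)}$. This gives (2.3) and
$$cs|k-j|^{2/3}\le|\gamma_k-\gamma_j|\le Cs|k-j|.$$
Taking imaginary parts in (2.2) gives $\langle|M_u|^2\rangle\le1$. So $|z+m_u|\ge1-\|D\|$ and $\|M_u\|\le2$. Rigidity now gives $|\lambda_k-\gamma_k|\prec s(1+|k-j|)^{1/3}$, and (2.4) and (2.5) follow.

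In case (b), the continuity properties of the densities and quantiles show, for small $r_0$, that $\rho_u\ge\kappa/2$ on $[\gamma_j-c,\gamma_j+c]$. Hence $s\asymp1/n$, (2.3) holds, and $M_u$ is bounded over this interval. For $|k-j|\le cn$ we get $|\gamma_k-\gamma_j|\asymp|k-j|/n$ and $|\lambda_k-\gamma_k|\prec1/n$. The other indices are handled by the ordering of the eigenvalues and the bound on $\|H(u)\|$. ∎

## 3 Conical intersections and approximate intersections

### 3.1 A priori estimates

Fix $0<\delta\le10^{-6}$ and put
$$L=\lceil n^\delta\rceil,\qquad a=L^{-70},\qquad J=\{k\in\{1,\dots,n\}:|k-j|\le L\}.$$
The numerical exponents are not optimized, since $\delta$ will be arbitrarily small.

At a control $u$, let $\Pi$ be the orthogonal projection onto the span of the $\phi_k$ with $k\in J$. Let $P$ be the one onto the span of $\phi_j,\phi_{j+1}$. Set
$$g=\lambda_{j+1}-\lambda_j,\qquad \Delta=\min\{s,\ \lambda_j-\lambda_{j-1},\ \lambda_{j+2}-\lambda_{j+1}\},$$
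omitting terms whose indices are out of range. We also use the operators
$$w=s\,(s+|H(u)-\lambda_j|)^{-1},\qquad S_k=(H(u)-\lambda_k)^{-1}(1-P)\quad(k=j,j+1),$$
the latter when $\Delta>0$.

For an orthonormal pair, viewed as an isometry $\Phi:\mathbb C^2\to\mathbb C^n$, define
$$\mathcal M_\Phi:\mathbb R^3\to\mathfrak h,\qquad \mathcal M_\Phi v=\sqrt n\,(\Phi^*H_v\Phi)^\circ .$$
Up to normalization and a choice of coordinates, this is the conicity matrix of [7]. Its smallest singular value $\chi(\Phi)$ depends only on the range of $\Phi$. We write $\chi$ without argument for the pair $(\phi_j,\phi_{j+1})$.

**Definition 3.1.** The matrix $W$ is *regular* if the following hold for all $u\in\omega$ and all unit vectors $v\in\mathbb R^3$.

- **(R1)** $|\lambda_k-\gamma_j|\le L^2s$ for $k\in J$, and $\max_J\lambda_k-\min_J\lambda_k\ge s$.
- **(R2)** For $B=H_v$ and for $B=D(u)$, there is a real $b$ with $\|w(B-b)w\|\le Ln^{-1/2}$.
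- **(R3)** If $\Delta\ge as/4$, then $\|(PH_vS_jH_vP)^\circ\|\le L/(ans)$.

By (R1), $\|w^{-1}\Pi\|\le3L^2$. So (R2) implies
$$\min_b\|\Pi(B-b)\Pi\|\le L^6n^{-1/2}\qquad\text{for }B=H_v,\ D(u). \tag{3.1}$$
Along a line with direction $v$ one has $\dot\lambda_k=\langle\phi_k,H_v\phi_k\rangle$ almost everywhere. Hence, for regular $W$,
$$\lambda_k-\lambda_l\ \text{ is }\ 2L^6n^{-1/2}\text{-Lipschitz on }\omega\qquad(k,l\in J). \tag{3.2}$$

**Proposition 3.2.** *Assume (H0)–(H1), and let $u,u'\in\omega$ be deterministic. Each of the following holds w.o.p.*

*(i) $W$ is regular.*

*(ii) The range of $\Pi(u)$ contains an orthonormal pair $\Phi$ with $\chi(\Phi)\ge L^{-17}$.*

*(iii) If $|u-u'|\ge a^{-130}\ell$, then $\|w(u)^{1/2}\Pi(u')\|\le a^{30}$.*

Parts (i) and (ii) are proved in Appendix A, and part (iii) in Appendix B.

### 3.2 Properties of approximate intersections

**Definition 3.3.** For $\theta\in\{1,2\}$, a control $u$ is a *$\theta$-approximate intersection* if
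$$g\le\theta a^5s,\qquad\Delta\ge as/\theta,\qquad\chi\ge a/\theta .$$

The next two results are deterministic. The first finds a true intersection near an approximate one.

**Proposition 3.4.** *Let $W$ be regular and let $u_0$ be a $2$-approximate intersection. If the closed ball of radius $a^3\ell$ about $u_0$ lies in $\omega$, then $g$ vanishes somewhere in it.*

**Proof.** By (3.2), the gaps change by at most $2L^6a^3s$ in this ball. So $g\le as$ and $\Delta\ge as/4$ there, and $P$ is smooth. Transport $\Phi(u_0)=(\phi_j,\phi_{j+1})$ along each ray $u_0+tv$, $|v|=1$, by $\dot\Phi=[\dot P,P]\Phi=\dot P\Phi$. This gives an orthonormal basis $\Phi(u)$ of the range of $P(u)$, continuous in $u$.

Put $h=(\Phi^*H\Phi)^\circ$, so that $\|h\|=g/2$. Since $P\dot\Phi=0$, along a ray we have
$$\dot h=(\Phi^*H_v\Phi)^\circ,\qquad \ddot h=\big(\Phi^*(H_v\dot P+\dot PH_v)\Phi\big)^\circ .$$
For $k=j,j+1$ we have $\dot P\phi_k=-S_kH_v\phi_k$. Moreover $\|S_kw^{-1}\|\le C/(as)$ and $\|w^{-1}P\|\le2$, so (R2) gives
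$$\|S_kH_vP\|=\|S_k(H_v-b)P\|\le CL/(as\sqrt n).$$
Using $S_{j+1}=S_j+gS_jS_{j+1}$ and (R3), we obtain
$$\|\ddot h\|\le\frac{2L}{ans}+\frac{CgL^2}{a^2s^2n}\le\frac{CL^2}{ans}.$$

Write $\mathcal M=\mathcal M_{\Phi(u_0)}$ and recall that $\ell=\sqrt n\,s$. For $|x|\le a^3$, Taylor's formula gives
$$\|s^{-1}h(u_0+\ell x)-\mathcal Mx\|\le a^5+CL^2a^{-1}|x|^2\le CL^2a^5 .$$
Since $\|\mathcal M^{-1}\|\le2/a$, the continuous map $x\mapsto x-s^{-1}\mathcal M^{-1}h(u_0+\ell x)$ sends the ball $|x|\le a^3$ into itself. By Brouwer's theorem it has a fixed point, where $h=0$. ∎

The second result is a form of structural stability. The perturbation may exceed the level spacing, provided that it acts on a subspace nearly orthogonal to the relevant eigenvectors. Primes refer to $W'$.

**Proposition 3.5.** *Let $W$ be regular and let $u\in\omega$ be a $2$-approximate intersection. Let $W'=W+Y$, where $Y$ is Hermitian, $\|Y\|\le2L^2s$, and $Y=\Pi_*Y\Pi_*$ for an orthogonal projection $\Pi_*$. Suppose that*
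$$\|w(u)^{1/2}\Pi_*\|\le a^{30},\qquad\|w'(u)^{1/2}\Pi_*\|\le a^{30}.$$
*Then, at $u$,*
$$g'\le g+a^{28}s,\qquad\Delta'\ge\Delta-a^{28}s,\qquad\chi'\ge\chi-a^{28}.$$

**Proof.** The first overlap bound means that $\Pi_*\le a^{60}w^{-1}$. Hence
$$\pm Y\le a^{59}(s+|H-\lambda_j|).$$
The functions $x\mapsto x\pm a^{59}(s+|x-\lambda_j|)$ are increasing, so the min–max principle gives
$$|\lambda_k'-\lambda_k|\le a^{59}(s+|\lambda_k-\lambda_j|)\qquad\text{for all }k.$$
This proves the claims on $g'$ and $\Delta'$.

Let $k\in\{j,j+1\}$. The second overlap bound gives $\|\Pi_*\phi'_k\|\le2a^{30}$, and therefore
$$\|(H-\lambda_k')\phi_k'\|=\|Y\phi_k'\|\le4L^2a^{30}s .$$
On the range of $1-P$ we have $|H-\lambda_k'|\ge cas\,w^{-1}$. If $\Phi,\Phi'$ are the two pairs of eigenvectors, it follows that
$$\|w^{-1}(1-P)\Phi'\|\le CL^2a^{29}.$$
In particular $\Phi^*\Phi'$ is within $CL^2a^{29}$ of a unitary matrix $O$. As $\|w^{-1}\Phi\|\le2$, we get $\|w^{-1}(\Phi'-\Phi O)\|\le CL^2a^{29}$. Now (R2) yields
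$$\|\mathcal M_{\Phi'}-\mathcal M_{\Phi O}\|\le CL^3a^{29}\le a^{28}.\qquad∎$$

## 4 Creating intersections: the resampling chain

For fixed $u\in\omega$, the spectrum of $H(u)$ is almost surely simple. Let $\mathcal F_u$ be the $\sigma$-algebra generated by the eigenvalues and eigenprojections of $H(u)$ with index outside $J$. It determines $\Pi(u)$.

**Proposition 4.1.** *Assume (H0)–(H1), and let $u\in\omega$.*

*(i) With overwhelming probability,*
$$\mathbb P(u\text{ is a $1$-approximate intersection}\mid\mathcal F_u)\ge a^{16}.$$

*(ii) For every $y>0$,*
$$\mathbb P(g(u)<y,\ W\text{ regular})\le CL^{15}(y/s)^3 .$$

**Proof.** *The conditional law.* With respect to Lebesgue measure for the ordered eigenvalues and Haar measure for the eigenvectors, $H(u)$ has density proportional to
$$\prod_{k<l}(\lambda_l-\lambda_k)^2\exp\Big(-\frac n2\sum_k\lambda_k^2+n\sum_k\lambda_k\langle\phi_k,D\phi_k\rangle\Big). \tag{4.1}$$
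Condition on $\mathcal F_u$, and suppose that (3.1) holds at $u$. This event belongs to $\mathcal F_u$. Put $\nu=|J|$, $b_0=\nu^{-1}\operatorname{tr}(\Pi D)$ and
$$V(x)=\frac n2x^2-nb_0x-2\sum_{k\notin J}\log|x-\lambda_k| .$$
This function is convex on the interval $I$ between the two eigenvalues adjacent to the window $J$. An endpoint of $I$ is infinite if the corresponding eigenvalue does not exist.

The conditional density of $(\lambda_k,\phi_k)_{k\in J}$ is
$$Z^{-1}\prod_{k<l\text{ in }J}(\lambda_l-\lambda_k)^2\,e^{-\sum_JV(\lambda_k)}\cdot\exp\Big(n\sum_{k\in J}(\lambda_k-\gamma_j)\langle\phi_k,(D-b_0)\phi_k\rangle\Big). \tag{4.2}$$
We could insert $\gamma_j$ because $\Pi(D-b_0)\Pi$ is traceless.

Let $\mathcal C$ be the set of increasing vectors $(\lambda_k)_{k\in J}$ with entries in $I\cap[\gamma_j-L^2s,\gamma_j+L^2s]$. On $\mathcal C$ the last exponent in (4.2) is $O(L^9\ell)=o(1)$, by (3.1). Let $\varpi$ be the measure on $\mathcal C$ whose density is (4.2) without its last factor. Over $\mathcal C$, the conditional law is within a factor two of $\varpi\otimes\mathrm{Haar}$. In particular $\varpi(\mathcal C)\le2$. Let $\Omega\subset\mathcal C$ be the set where $\max\lambda_k-\min\lambda_k\ge s$.

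*Opening the gaps.* Write $\bar\lambda$ and $\bar k$ for the averages of $\lambda_k$ and $k$ over $J$. Put $t=1-\nu^{-2}$ and $x_0=\nu^{-5}s$. For $0\le x\le x_0$ define
$$(T_x\lambda)_k=\bar\lambda+t(\lambda_k-\bar\lambda)+x(k-\bar k).$$
This map preserves the order and the sum, and all gaps of $T_x\lambda$ are at least $x$.

We claim that every $\lambda\in\Omega$ majorizes $T_x\lambda$. Number the window from $1$ to $\nu$. For $1\le i<\nu$,
$$\Sigma_i(\lambda):=\sum_{k\le i}(\bar\lambda-\lambda_k)=\frac1\nu\sum_{k\le i<l}(\lambda_l-\lambda_k)\ge\frac s\nu .$$
Hence
$$\Sigma_i(T_x\lambda)=t\,\Sigma_i(\lambda)+\tfrac12x\,i(\nu-i)\le\Sigma_i(\lambda),$$
which proves the claim.

It follows that $T_x\Omega\subset\mathcal C$ and, by convexity, that $T_x$ does not increase $\sum V(\lambda_k)$. The Jacobian of $T_x$ is $t^{\nu-1}$. Every difference $\lambda_l-\lambda_k$ is multiplied by at least $t$, and $g$ becomes $tg+x$. Since $t^{\nu^2-1}\ge e^{-1}$, we obtain
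$$\varpi(T_xE)\ge e^{-1}\int_E(1+x/g)^2\,d\varpi\qquad(E\subset\Omega). \tag{4.3}$$

*Proof of (ii).* We may assume $y\le x_0/4$. Take $E=\Omega\cap\{g<y\}$. On $T_xE$ the $j$-th gap lies in $[x,x+y)$. So the sets $T_xE$ with $x\in[x_0/2,x_0]\cap y\mathbb Z$ are disjoint. Summing (4.3) over them gives $2\ge c(x_0/y)^3\varpi(E)$. A regular $W$ satisfies (3.1) and has its window in $\Omega$, so (ii) follows.

*Proof of (i).* By Proposition 3.2 and Markov's inequality, we may assume that (3.1) holds at $u$, that $\mathbb P(\Omega\mid\mathcal F_u)\ge1/2$, and that the conclusion of Proposition 3.2(ii) holds. Then (4.3) gives $\varpi(T_{x_0}\Omega)\ge c$.

Now contract the pair $\lambda_j,\lambda_{j+1}$ toward its midpoint by the factor $\vartheta=a^5/(2L^2)$. The Jacobian is $\vartheta$, and the factor $g^2$ in the density is multiplied by $\vartheta^2$. The product of the remaining factors does not decrease, by convexity of $V$ and of $-\log|\cdot-\lambda_k|$. The image of $T_{x_0}\Omega$ satisfies $g\le a^5s$ and $\Delta\ge x_0\ge as$. Thus
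$$\varpi(g\le a^5s,\ \Delta\ge as)\ge ca^{15}L^{-6}. \tag{4.4}$$

It remains to treat a uniformly distributed orthonormal pair $\Phi$ in the range of $\Pi$. The function $F(\Phi)=\det\mathcal M_\Phi$ is a polynomial of degree six in $4\nu$ real coordinates, and $\max|F|\ge L^{-51}$. Restricted to the orthonormal pairs, the polynomials of degree at most six form a $U(\nu)$-invariant space of dimension at most $CL^6$. By transitivity, its reproducing kernel on the diagonal equals its dimension. Therefore
$$\max F^2\le CL^6\,\mathbb EF^2 .$$
Consequently $F^2\ge\frac12\mathbb EF^2$ with probability at least $cL^{-6}$. On this event $|F|\ge cL^{-54}$. Since $\|\mathcal M_\Phi\|\le L^6$ by (3.1), it follows that $\chi(\Phi)\ge cL^{-66}\ge a$.

Together with (4.4), this bounds the conditional probability in (i) below by $ca^{15}L^{-12}\ge a^{16}$. ∎

We now repeat the resampling at many controls.

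**Proposition 4.2.** *Assume (H0)–(H1). If $\mathbb B(u_*,a^{-148}\ell)\subset\omega$, then w.o.p. $g$ vanishes somewhere in this ball.*

**Proof.** Let $N=a^{-17}$, fix a unit vector $e$, and put
$$u^{(i)}=u_*+i\,a^{-130}\ell\,e\qquad(1\le i\le N).$$
Define a Markov chain with $W^{(0)}=W$ as follows. Given $W^{(i-1)}$, draw $W^{(i)}$ from the GUE law conditioned on having the same $\mathcal F_{u^{(i)}}$-data as $W^{(i-1)}$. Every $W^{(i)}$ is again a GUE matrix.

Since $N$ is polynomial in $n$, a union bound shows that w.o.p. all the following hold:

- every $W^{(i)}$ is regular;
- every $W^{(i)}$ satisfies Proposition 3.2(iii) for every pair of distinct points among the $u^{(k)}$;
- the bound of Proposition 4.1(i) holds at $u^{(i)}$ for the data of $W^{(i-1)}$, for every $i$.

Call step $i$ successful if $u^{(i)}$ is a $1$-approximate intersection for $W^{(i)}$. By successive conditioning, the probability that the third property holds and no step is successful is at most
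$$(1-a^{16})^N\le e^{-1/a}.$$
So w.o.p. all three properties hold and some step $i$ is successful.

Consider a later step $k>i$. The projection $\Pi_*=\Pi(u^{(k)})$ is the same for $W^{(k-1)}$ and $W^{(k)}$. Their difference $Y$ satisfies $Y=\Pi_*Y\Pi_*$, and $\|Y\|\le2L^2s$ by (R1). Proposition 3.5 therefore applies at $u^{(i)}$ as long as this point is a $2$-approximate intersection. The accumulated losses in $g/s$, $\Delta/s$ and $\chi$ are at most $Na^{28}=a^{11}$. By induction, $u^{(i)}$ is still a $2$-approximate intersection for $W^{(N)}$.

By Proposition 3.4, the gap $g$ for $W^{(N)}$ vanishes in the ball. Since $W^{(N)}$ and $W$ have the same law, the proof is complete. ∎

### 4.1 A conical connectedness result

Let $\mathcal N_j(U)$ be the number of points of $U$ at which $\lambda_j=\lambda_{j+1}$.

**Theorem 4.3.** *Assume (H0) and let $\varepsilon>0$.*

*(i) With overwhelming probability, for every $j$ satisfying (H1), every ball of radius $n^\varepsilon\ell_j$ contained in $\omega$ contains a conical intersection between $\lambda_j$ and $\lambda_{j+1}$ at which all other eigenvalues are simple.*

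*(ii) There is an event $\mathcal R$ of overwhelming probability such that, for every $j$ satisfying (H1) and every ball $\mathbb B(u,r)\subset\omega$,*
$$\mathbb E\big[\mathcal N_j(\mathbb B(u,r))\,\mathbf 1_{\mathcal R}\big]\le n^\varepsilon(r/\ell_j)^3 .$$
*In particular, a given ball of radius $n^{-\varepsilon}\ell_j$ in $\omega$ contains no intersection of these two levels, with probability tending to one.*

**Proof.** We may assume $\varepsilon\le1$. Take $\delta=10^{-6}\varepsilon$, so that $a^{-148}=o(n^\varepsilon)$. Every ball of radius $n^\varepsilon\ell_j$ contains a ball of radius $a^{-148}\ell_j$ centered in $\ell_j\mathbb Z^3$. There are polynomially many indices and centers. So (i) follows from Proposition 4.2 and Lemma 1.

For (ii), let $\mathcal R$ be the event that $W$ is regular for all indices satisfying (H1). On $\mathcal R$, (3.2) shows that the set $\{g<y\}$ contains the ball of radius $y\sqrt n/(2L^6)$ about each zero of $g$, for small $y$. With $U=\mathbb B(u,r)$, this gives
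$$\mathcal N_j(U)\le\liminf_{y\to0}\ C\Big(\frac{L^6}{y\sqrt n}\Big)^3\operatorname{vol}\{u'\in U:g(u')<y\}.$$
By Fatou's lemma and Proposition 4.1(ii), the expectation in (ii) is at most $CL^{33}(r/\ell_j)^3$. ∎

**Corollary 4.4.** *Assume (H0) and $\|A\|\le c_0$, and let $0<\varepsilon<1/6$.*

*(i) With overwhelming probability, the spectrum is conically connected in every ball of radius $n^{-1/6+\varepsilon}$ contained in $\omega$.*

*(ii) With probability tending to one, the ground state is simple throughout $\mathbb B(0,n^{-1/6-\varepsilon})$.*

*(iii) With probability tending to one, the total number of conical intersections in $\omega$ lies between $n^{5/2-\varepsilon}$ and $n^{5/2+\varepsilon}$.*

**Proof.** Parts (i) and (ii) follow from $\max_j\ell_j=\ell_1=n^{-1/6}$. For (iii), note that $\sum_j\ell_j^{-3}\asymp n^{5/2}$, and apply Theorem 4.3 with $\varepsilon/4$. The lower bound follows by packing $\omega$ with disjoint balls, and the upper bound by Markov's inequality. ∎

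**Corollary 4.5.** *Let $A,H_1,H_2,H_3$ and $W$ be as in (H0). Fix $\sigma,\alpha,\varepsilon>0$ and take $H_0=A+\sigma W$. With overwhelming probability, for all but at most $\alpha n$ indices $j$, the levels $j$ and $j+1$ have a conical intersection in $\mathbb B(0,n^{-1/2+\varepsilon})$.*

**Proof.** Dividing $H(u)$ by $\sigma$ gives a system satisfying (H0) with a different $K$. The support of its density $\rho_0$ is bounded, so the set $\{\rho_0\ge2\kappa\}$ has mass at least $1-C\kappa$. If $[\gamma_{j-1},\gamma_j]$ meets this set, Hölder continuity gives $\rho_0(\gamma_j)\ge\kappa$ for large $n$. For small $\kappa$, all but $\alpha n$ indices therefore satisfy (H1)(b). For these $\ell_j\asymp n^{-1/2}$, and Theorem 4.3 applies. ∎

Corollary 4.4(i) verifies the hypotheses of the spread controllability theorem [7, Theorem 4.9] for the whole spectrum. That theorem gives the following.

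**Corollary 4.6.** *Assume (H0) and $\|A\|\le c_0$. Let $0<\varepsilon<1/6$ and $U=\mathbb B(0,n^{-1/6+\varepsilon})$. With overwhelming probability the system has the following property.*

*Let $u^s,u^f\in U$ be controls with simple spectrum, let $1\le k\le n$, and let $p\in[0,1]^n$ satisfy $\sum p_l^2=1$. There are a continuous path $\Gamma:[0,1]\to U$ from $u^s$ to $u^f$ and a constant $C_*$, depending on the system and on these data, such that for all $T>0$ the solution of (1.1) with $u(t)=\Gamma(t/T)$ and $\psi(0)=\phi_k(u^s)$ satisfies*
$$\min_{\vartheta\in\mathbb R^n}\Big\|\psi(T)-\sum_lp_le^{i\vartheta_l}\phi_l(u^f)\Big\|\le C_*/T .$$

## 5 Final remarks

Some restriction on $A$ is necessary in Corollary 4.4. Suppose that two consecutive eigenvalues of $A$ differ by more than $5$. By Weyl's inequality, the corresponding gap of $H(u)$ then stays open, w.o.p., on a fixed neighborhood of $u=0$.

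The proof locates the intersections only up to the scale $n^\varepsilon\ell_j$. It gives no bound on the growth of the constant $C_*$ in Corollary 4.6 with $n$.

The Gaussian law is used in the explicit density (4.1) and in Appendix B. We have not treated other Wigner matrices, the real two-input setting of [4], or the infinite-dimensional electromagnetic Hamiltonians of [7].

## Appendix A. Matrix elements of the control Hamiltonians

Fix $u\in\omega$ and write $B_{kl}=\langle\phi_k,B\phi_l\rangle$.

**Lemma 3.** *Let $B$ be deterministic with $\|B\|\le C$. Then*
$$|B_{kl}|\prec n^{-1/2}\quad(k\ne l),\qquad|B_{kk}-B_{ll}|\prec n^{-1/2}+|\lambda_k-\lambda_l|. \tag{A.1}$$
*This holds for all $k,l$ in case (a), and for $|k-j|,|l-j|\le cn$ in case (b). Moreover, w.o.p.,*
$$(H_\zeta^*H_\zeta)_{jj}-|(H_\zeta)_{jj}|^2\ge c|\zeta|^2\qquad\text{for all }\zeta\in\mathbb C^3, \tag{A.2}$$
*and for each real unit vector $v$,*
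$$\|(PH_vS_jH_vP)^\circ\|\prec(n\Delta)^{-1}. \tag{A.3}$$

**Proof.** *Case (b).* The eigenstate thermalization theorem [8, Theorem 2.7] states that
$$\Big|B_{kl}-\delta_{kl}\frac{\langle B\operatorname{Im}M_u(\gamma_k)\rangle}{\langle\operatorname{Im}M_u(\gamma_k)\rangle}\Big|\prec n^{-1/2}$$
whenever $\rho_u(\gamma_k)$ and $\rho_u(\gamma_l)$ are bounded below. By (2.2), the quotient equals $\langle B|M_u(\gamma_k)|^2\rangle$, and $\langle|M_u|^2\rangle=1$ at such energies.

The quotient is Lipschitz in the energy. Indeed,
$$m_u'=\frac{\langle M_u^2\rangle}{1-\langle M_u^2\rangle},\qquad \operatorname{Re}(1-\langle M_u^2\rangle)=2\langle(\operatorname{Im}M_u)^2\rangle\ge c .$$
With rigidity, this proves (A.1).

Apply the theorem to the matrices $H_i$ and $H_iH_{i'}$. Up to $o(|\zeta|^2)$, the left side of (A.2) equals $\min_\alpha\langle|M_u(\gamma_j)|^2\,|H_\zeta-\alpha|^2\rangle$. Since $|M_u|^2\ge c$, (A.2) follows from (2.1).

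For (A.3), expand in the eigenbasis. By (A.1) and Lemma 2, the indices with $|k-j|\le cn$ contribute
$$O_\prec\Big(n^{-1}\sum_{k\ne j,j+1}|\lambda_k-\lambda_j|^{-1}\Big)=O_\prec\big((n\Delta)^{-1}\big).$$
The other indices contribute $O(1)$, which suffices because $\Delta\le C/n$.

*Case (a).* We use concentration for a weakly tilted Haar measure, as in [10]. We may assume $\|D\|\le1/48$. Condition on $\Lambda=\operatorname{diag}(\lambda_k)$, with $\|\Lambda\|\le3$. By (4.1), the matrix $U$ of eigenvectors has law
$$\mu_\Lambda(dU)\propto\exp\big(n\operatorname{tr}(U\Lambda U^*D)\big)\,dU .$$
All functions below are unchanged when $U$ is multiplied by a phase, so we may regard them as functions on $SU(n)$.

In the Hilbert–Schmidt metric, $SU(n)$ has Ricci curvature $n/2$. The Hessian of the exponent has norm at most $4n\|\Lambda\|\|D\|\le n/4$. For real Lipschitz $f$, the Bakry–Émery criterion [1, Section 4.4.2] therefore gives
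$$\operatorname{Var}f\le\frac4n\operatorname{Lip}(f)^2,\qquad\mu_\Lambda(|f-\mu_\Lambda f|\ge x)\le2\exp\Big(-\frac{nx^2}{8\operatorname{Lip}(f)^2}\Big).$$

We apply this to two kinds of functions. If $f$ is odd under the change of sign of one column, its mean is zero, and so
$$|f|\prec n^{-1/2}\operatorname{Lip}(f). \tag{A.4}$$
Suppose instead that $f$ is odd under the exchange of columns $k$ and $l$. Its mean vanishes when the entry $\lambda_k$ of $\Lambda$ is replaced by $\lambda_l$. Along the segment between these two matrices, with $f$ fixed, the derivative of the mean is $n(\lambda_l-\lambda_k)\operatorname{Cov}(f,D_{kk})$. The variance bound then gives
$$|f|\le\big(8\|D\|\,|\lambda_k-\lambda_l|+O_\prec(n^{-1/2})\big)\operatorname{Lip}(f). \tag{A.5}$$

Applied to the real and imaginary parts of $B_{kl}$ and $B_{kk}-B_{ll}$, these bounds prove (A.1). Averaging (A.5) over $l$ gives
$$|B_{jj}-\langle B\rangle|\le C\|D\|\|B\|+O_\prec(n^{-1/2}).$$
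Together with (2.1), this proves (A.2) when $c_0$ and $r_0$ are small.

For (A.3), take $B=H_v$ and $\tau>0$. Let $\widehat B_{kl}$ be the nearest point to $B_{kl}$ in the disc of radius $n^{-1/2+\tau}$ about $0$. For $l,l'\in\{j,j+1\}$ put
$$f_{ll'}(U)=\sum_{k\ne j,j+1}\frac{\overline{\widehat B_{kl}}\,\widehat B_{kl'}}{\lambda_k-\lambda_j}.$$
By (A.1), these are w.o.p. the entries of $PBS_jBP$. The map $U\mapsto(B_{kl})_k\in\mathbb C^n$ is $2\|B\|$-Lipschitz, so
$$\operatorname{Lip}(f_{ll'})\le Cn^{-1/2+\tau}\|S_j\|_2 .$$
By (2.5), $\|S_j\|_2\prec1/\Delta$. Apply (A.4) to $f_{j,j+1}$ and (A.5) to $f_{jj}-f_{j+1,j+1}$, using $g\prec s\le n^{-1/2}$. Since $\tau$ is arbitrary, (A.3) follows. ∎

**Proof of Proposition 3.2(i).** First fix $u$ and $v$. Property (R1) follows from Lemma 2, and (R3) from (A.3).

For (R2), take $b=B_{jj}$, and let $w_k$ be the eigenvalues of $w$. By (2.5), $\sum w_k^2\prec1$. So, on the indices covered by (A.1), the off-diagonal part of $w(B-b)w$ has Hilbert–Schmidt norm $O_\prec(n^{-1/2})$. Its diagonal entries are
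$$O_\prec\big(w_k^2(n^{-1/2}+|\lambda_k-\lambda_j|)\big)=O_\prec(n^{-1/2}).$$
In case (b) the remaining rows and columns have $w_k\le C/n$, and they contribute $O(1/n)$ to the norm.

All these bounds hold with a positive power of $n$ to spare. The quantities $\lambda_k$, $\gamma_j$ and $w$ are Lipschitz in $u$ with constants polynomial in $n$. So are $P$ and $S_j$, along segments on which $\Delta\ge as/8$. A union bound over a polynomially fine net in $(u,v)$ completes the proof. ∎

**Proof of Proposition 3.2(ii).** Define $\mathcal T:\mathbb C^n\to\mathbb C^6$ by
$$\mathcal Ty=\sqrt n\,\big(\langle H_i\phi_l,y\rangle\big)_{1\le i\le3,\ l\in\{j,j+1\}}.$$
We first find six eigenvectors in the window on whose span $\mathcal T$ has a controlled inverse.

Fix an integer $p$. Choose $6p$ indices nearest to $j$, other than $j$ and $j+1$, and split them into $p$ groups of six. Condition on $\Lambda$, with $\|\Lambda\|\le C$, and on $\phi_j,\phi_{j+1}$. Then reveal the chosen eigenvectors one at a time.

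At a given step, let $Q$ project onto the orthogonal complement of the known eigenvectors. Apply (A.1) to $H_i$ and $H_iH_{i'}$. For $l,l'\in\{j,j+1\}$ we get, w.o.p.,
$$\langle QH_i\phi_l,QH_{i'}\phi_{l'}\rangle=\delta_{ll'}\big((H_iH_{i'})_{jj}-(H_i)_{jj}(H_{i'})_{jj}\big)+o(1).$$
By (A.2), the Gram matrix of the six vectors $QH_i\phi_l$ is w.o.p. at least $c$. This condition depends only on what is already known. We claim that, when it holds, the next eigenvector $\phi$ satisfies:
$$\text{the conditional density of }\mathcal T\phi\text{ is at most }C\text{ on }\{|x|\le c\sqrt n\}. \tag{A.6}$$

Let $f$ be the conditional density of $\phi$ on the unit sphere of the range of $Q$. Every great circle of this sphere is an orbit of $e^{t\xi}$, where $\xi=Q\xi Q$ is skew-Hermitian, of rank at most two and of norm one. The first two derivatives of $n\operatorname{tr}(e^{t\xi}He^{-t\xi}D)$ are $O(n)$. An integral of log-convex functions is log-convex. Integrating (4.1) over the other eigenvectors therefore gives
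$$|\nabla\log f|\le Cn,\qquad\nabla^2\log f\ge-Cn .$$

Let $E$ be the span of the vectors $QH_i\phi_l$. Write $\phi=\zeta+\sqrt{1-|\zeta|^2}\,\psi$, with $\zeta\in E$ and $\psi\perp E$ a unit vector. Given $\psi$, the density $f_1$ of $\zeta$ is proportional to $f(\phi)(1-|\zeta|^2)^{\operatorname{rank}Q-7}$. Hence $\nabla^2\log f_1\ge-Cn$ on $|\zeta|\le1/2$. It follows that
$$f_1(\zeta+y)+f_1(\zeta-y)\ge cf_1(\zeta)\qquad(|\zeta|\le1/4,\ |y|\le n^{-1/2}).$$
Integration over $y$, in real dimension twelve, gives $f_1(\zeta)\le Cn^6$. Finally, $\mathcal T\phi=\mathcal T\zeta$, and the singular values of $\mathcal T|_E$ are at least $c\sqrt n$. This proves (A.6).

Call a step *bad* if $\mathcal T\phi$ lies within $L^{-1}$ of the complex span of the previous images in its group. By (A.1), w.o.p. $|\mathcal T\phi|\le L^{1/10}$ at every step. By (A.6), the conditional probability that a step is bad while this bound and the Gram condition hold is at most
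$$CL^{-2}(L^{1/10})^{10}=C/L .$$
So, apart from an event of probability smaller than any power of $n$, the probability that every group has a bad step is at most $(6C/L)^p$.

If a group has no bad step, its six images form a matrix with determinant at least $L^{-6}$ in modulus and norm at most $CL^{1/10}$. Since $p$ is arbitrary, we conclude that w.o.p. there are six eigenvectors in the window, other than $\phi_j,\phi_{j+1}$, on whose span $\mathcal T$ has an inverse of norm at most $L^7$. By (A.1), we may also assume that the compression of each $\sqrt n\,(H_i-(H_i)_{jj})$ to these six vectors and $\phi_j,\phi_{j+1}$ has norm at most $L$.

For $y$ in the span of the six vectors, with $|y|\le1$, put $\Phi_y=\big(\phi_j,(\phi_{j+1}+y)/\sqrt{1+|y|^2}\big)$. Then, for unit $v$,
$$\mathcal M_{\Phi_y}v=\mathcal M_{\Phi_0}v+\sqrt n\begin{pmatrix}0&\langle H_v\phi_j,y\rangle\\ \langle y,H_v\phi_j\rangle&2\operatorname{Re}\langle H_v\phi_{j+1},y\rangle\end{pmatrix}^{\!\circ}+O(L|y|^2).$$
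By choosing $\mathcal Ty$, we can make the middle term any linear map $\mathbb R^3\to\mathfrak h$. Write $\mathcal M_{\Phi_0}=O|\mathcal M_{\Phi_0}|$ with $O$ an isometry, and make the middle term equal to $L^{-16}O$. This requires only $|y|\le CL^{-9}$. Hence
$$\chi(\Phi_y)\ge L^{-16}-CL^{-17}\ge L^{-17}.\qquad∎$$

## Appendix B. Decorrelation of eigenvectors

We prove Proposition 3.2(iii) by following resolvents along characteristics, as in [16] and [9]. We use one standard consequence of the exponential martingale inequality, applied at dyadic values of the quadratic variation. If a continuous martingale $\mathcal Y$ starts at zero and $[\mathcal Y]_1\le n^C$, then
$$|\mathcal Y_t|\prec[\mathcal Y]_t^{1/2}+n^{-100}\qquad\text{simultaneously for }0\le t\le1 .$$

Let the indices $i=1,2$ refer to $u,u'$. Put
$$r=|u-u'|,\qquad q=r/\ell\ge a^{-130},\qquad\eta=q^{3/4}s .$$
Let $D_i$, $m_i$ and $M_i$ be the quantities in (2.2) at the two controls, with spectral parameters $z_1=\gamma_j(u)+\mathrm i\eta$ and $z_2=\gamma_j(u')+\mathrm i\eta$. By (2.3),
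$$\operatorname{Im}m_i\asymp\varrho:=(ns)^{-1}+\sqrt\eta,\qquad n\eta\varrho\ge q^{3/4}.$$

Let $W_t$ be Hermitian Brownian motion with $W_0=0$ and $W_1=W$. Define
$$R_i(t)=\big(D_i+W_t-z_i-(1-t)m_i\big)^{-1},\qquad\eta_i(t)=\eta+(1-t)\operatorname{Im}m_i .$$
Then $R_i(0)=M_i$ and $|R_i|^2=\operatorname{Im}R_i/\eta_i$. Also $\eta_i(t)\asymp\varrho\,\theta_t$, where $\theta_t=1-t+\eta/\varrho$. With $e_i=\langle R_i\rangle-m_i$, Itô's formula gives
$$dR_i=-R_i\,dW\,R_i+e_iR_i^2\,dt .$$
The quadratic variation of $\langle B\,dW\rangle$ is $n^{-2}\langle|B|^2\rangle\,dt$.

*One resolvent.* We first show that, uniformly in $t$,
$$|e_i(t)|\prec(n\eta_i(t))^{-1}. \tag{B.1}$$
Fix a small $\tau>0$, and stop when $|e_i|$ reaches $n^\tau/(n\eta_i)$. Until then,
$$|\langle R_i^2\rangle|\le\langle|R_i|^2\rangle\le(1+n^{-\tau})\operatorname{Im}m_i/\eta_i .$$
Hence $\exp\int_{t'}^t|\langle R_i^2\rangle|\le2\eta_i(t')/\eta_i(t)$ for $t'\le t$. The martingale part of $e_i$ has quadratic variation at most $C(n\eta_i(t))^{-2}$. Gronwall's inequality gives $|e_i(t)|\prec\log n/(n\eta_i(t))$ up to the stopping time. So w.o.p. no stopping occurs, and (B.1) follows. In particular $\langle|R_i|^2\rangle\le C/\theta_t$.

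*Two resolvents.* Let $R_2^\#$ stand for either $R_2$ or $R_2^*$, and similarly for $M_2$ and $e_2$. The process $X=\langle R_1R_2^\#\rangle$ satisfies
$$dX=(X^2+G)\,dt+d\mathcal Y,$$
where
$$G=e_1\langle R_1^2R_2^\#\rangle+e_2^\#\langle R_1(R_2^\#)^2\rangle,\qquad d\mathcal Y=-\big\langle(R_1R_2^\#R_1+R_2^\#R_1R_2^\#)\,dW\big\rangle .$$

Since $\langle|M_i|^2\rangle=\operatorname{Im}m_i/(\operatorname{Im}m_i+\eta)$, we have $|X_0|\le1$ and
$$2\operatorname{Re}(1-X_0)=\langle|M_1^*-M_2^\#|^2\rangle+\sum_{i}\big(1-\langle|M_i|^2\rangle\big)\ge c(r^2+\theta_1).$$
Here we used (2.1), the bound $\|M_i^{-1}\|\le C$, and the identity $M_1^*-M_2^\#=M_1^*(D_2-D_1+\alpha)M_2^\#$, valid for a scalar $\alpha$.

Put $\beta_t=1-tX_0$ and $b_t=r^2+\theta_t$. The last estimate and the inequality $|\beta_{t'}|\le|\beta_t|+t-t'$ give
$$|\beta_t|\ge cb_t,\qquad|\beta_{t'}/\beta_t|\le Cb_{t'}/b_t\quad(t'\le t). \tag{B.2}$$
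The difference $Z=X-X_0/\beta$ starts at zero and satisfies
$$d(\beta^2Z)=\beta^2\big((Z^2+G)\,dt+d\mathcal Y\big). \tag{B.3}$$

Stop when $b_t^2|Z_t|$ reaches $q^{-1/16}r^2$ for one of the two choices of $\#$. Until then $|X|\le C/b$ for both choices. Consequently
$$\langle\operatorname{Im}R_1\operatorname{Im}R_2\rangle\le C/b,\qquad\langle|R_1R_2^\#|^2\rangle\le C\varrho^{-2}\theta^{-2}b^{-1}. \tag{B.4}$$
By (B.1), the Cauchy–Schwarz inequality and $\|R_i\|\le1/\eta_i$,
$$|G|\prec\frac{1}{n\varrho^2\theta^{5/2}b^{1/2}},\qquad\frac{d[\mathcal Y]}{dt}\le\frac C{n^2\varrho^4\theta^4b}.$$
Integrating (B.3) and using (B.2), we find that up to the stopping time
$$b_t^2|Z_t|\prec q^{-1/8}r^4\int_0^1b^{-2}+\frac1{n\varrho^2}\Big[\int_0^1b^{3/2}\theta^{-5/2}+\Big(\int_0^1b^3\theta^{-4}\Big)^{1/2}\Big].$$
The right side is at most
$$q^{-1/8}r^2+\frac{C}{n\varrho^2}\big(\log n+r^3\theta_1^{-3/2}\big).$$
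Since $\varrho\ge(ns)^{-1}$ and $r=q\sqrt n\,s$,
$$\frac1{n\varrho^2}\le q^{-2}r^2,\qquad\frac{r^3}{n\varrho^2\theta_1^{3/2}}=\frac{r^3}{n\varrho^{1/2}\eta^{3/2}}\le q^{-1/8}r^2 .$$
Thus $b_t^2|Z_t|\prec q^{-1/8}r^2$. As $q$ is at least a positive power of $n$, w.o.p. no stopping occurs, and (B.4) holds at $t=1$.

*Conclusion.* Let $E_i$ be the spectral projection of $W+D_i$ on $[\operatorname{Re}z_i-\eta,\operatorname{Re}z_i+\eta]$. Then $E_i\le2\eta\operatorname{Im}R_i(1)$, so
$$\operatorname{tr}(E_1E_2)\le Cn\eta^2/r^2=Cq^{-1/2}.$$
By (R1), $\Pi(u')\le E_2$ and $w(u)\le E_1+2s/\eta$. Therefore
$$\|w(u)^{1/2}\Pi(u')\|^2\le Cq^{-1/2}+2q^{-3/4}\le Ca^{65}\le a^{60}.\qquad∎$$
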